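\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}
\def\R{\mathbb{R}} \def\E{\mathrm{E}} \def\eps{\varepsilon}
\def\x{\mathbf{x}} \def\w{\mathbf{w}} \def\bu{\mathbf{u}} \def\bv{\mathbf{v}}
\def\g{\mathbf{g}} \def\G{\mathbf{G}}
\def\A{\mathcal{A}} \def\B{\mathcal{B}} \def\D{\mathcal{D}} \def\F{\mathcal{F}}
\def\Rs{\mathcal{R}^{\sigma}_T} \def\Rl{\mathcal{R}^{\mathrm{lin}}_T}
\def\Ot{\widetilde{O}} \def\fh{\widehat{f}}

\title{Online Adversarial Optimization under One-bit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

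\begin{document}
\maketitle

\begin{abstract}
We study bandit optimization from one-bit logit feedback when an adversary chooses a new parameter of norm at most $R$ in every round, a problem left open by Zhang, Yang, Jin and Zhou (2015). For a fixed parameter, the regret in positive responses and the regret in linear score are equivalent, and both are $\Ot(d\sqrt T)$. We show that an adversary separates them, and we determine both rates. For positive responses, average regret $\eps$ on the unit ball takes $\eps^{-2}\binom{d+k}{d}$ rounds, where $k=\lceil\log(1/\eps)/\theta\rceil$ and $\theta=\arsinh(\pi/R)$, up to a factor $e^{O(\min\{d,k\})}\mathrm{poly}(d,k)$. In high dimension the minimax regret is therefore $\Theta(T^{1-\theta/\log d})$. If the adversary also chooses an intercept, the same law holds with $\theta=\log\coth(R/4)$, which is exponentially small in $R$. For the linear score, the minimax regret over convex sets containing the origin is $\widetilde\Theta((dT)^{2/3})$, while $\Ot(d\sqrt T)$ remains achievable on the ball. All lower bounds hold for i.i.d.\ parameters.
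\end{abstract}

\section{Introduction}
In advertising and recommendation, the response to a decision is often a single bit, and the usual description of that bit is the logit model. In round $t=1,\dots,T$, a learner submits an action $\x_t$ from a compact subset $\D$ of the Euclidean unit ball $\B\subset\R^d$. It receives $y_t\in\{\pm1\}$ with
\begin{equation}\label{eq:model}
\Pr[y_t=1\mid\x_t]=\sigma(b_t+\x_t^\top\w_t),\qquad \sigma(z)=\frac1{1+e^{-z}},\qquad\|\w_t\|\le R .
\end{equation}
\citet{zhang} gave an online algorithm with $\Ot(d\sqrt T)$ regret for the stochastic case, in which $b_t=0$ and $\w_t$ is constant. They closed by asking what can be done when an adversary changes the parameter. With linear feedback the rate $\Ot(d\sqrt T)$ survives \citep{bck}. With logit feedback the adversarial rates have, to our knowledge, remained unknown. The question also arises without an adversary: if every round brings a random user, then the $\w_t$ are i.i.d.\ and vary from round to round.

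We let $(b_t,\w_t)_{t\le T}$ be any sequence fixed in advance. The \emph{homogeneous model} requires $b_t=0$, as in \citet{zhang}. The \emph{intercept model} allows every $b_t\in\R$. The \emph{logistic regret} is
\begin{equation}\label{eq:logreg}
\max_{\x\in\D}\sum_{t=1}^T\sigma(b_t+\x^\top\w_t)-\E\sum_{t=1}^T\sigma(b_t+\x_t^\top\w_t),
\end{equation}
and, in the homogeneous model, the \emph{linear regret} is
\begin{equation}\label{eq:linreg}
\max_{\x\in\D}\sum_{t=1}^T\x^\top\w_t-\E\sum_{t=1}^T\x_t^\top\w_t .
\end{equation}
Their minimax values are denoted by $\Rs(\D)$ and $\Rl(\D)$. For a constant parameter the two regrets agree up to a factor depending on $R$. We show that they behave very differently in general.

Our main result determines the logistic regret. On the unit ball in high dimension, average regret $\eps$ takes about
\[
d^{\,\log(1/\eps)/\theta}\ \text{ rounds},\qquad\text{where}\qquad
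\theta=\begin{cases}\arsinh(\pi/R)&\text{in the homogeneous model,}\\ \log\coth(R/4)&\text{in the intercept model,}\end{cases}
\]
and both values of $\theta$ are exact. Hence no algorithm has regret $\mathrm{poly}(d)\,T^{1-c}$ for a constant $c>0$. On the other hand, the exponential cost in $d$ of discretization is avoidable: for every fixed $\eps$, polynomially many rounds suffice on every convex set. For large $R$, the coefficient $1/\theta$ is about $R/\pi$ without an intercept and about $e^{R/2}/2$ with one. An exponential dependence on $R$, which has been removed from the leading term of the stochastic bounds, thus returns in the \emph{exponent} of $d$.

For the linear regret, we prove that $(dT)^{2/3}$ is the minimax rate over convex sets containing the origin, up to logarithms, and we attain it by a gradient method. On the ball we recover the stochastic rate $\Ot(d\sqrt T)$.

One observation drives these results. Changing parameters turn the mean response into a mixture of sigmoids. By submitting shrunken copies of an action, the learner can measure the low-order Taylor coefficients of this mixture. The coefficients of order $m$ cost about $d^m$ rounds, and those up to order $m$ determine the mixture to accuracy $e^{-\theta m}$ and no better.

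\section{Related Work}
\subsection{Stochastic and Drifting Logistic Bandits}
The bounds of \citet{filippi} and \citet{zhang} carry a factor exponential in $R$. Later work removed it from the leading term \citep{faury20,abeille}, also with efficient updates \citep{faury22}. \citet{kang} treat unknown links for a fixed parameter and random actions. Guarantees under parameter drift \citep{faury21} require the total variation of $(\w_t)$ to be $o(T)$, which excludes even nondegenerate i.i.d.\ parameters.

\subsection{Adversarial Setting}
Bandit convex optimization has regret $\Ot(d^{3/2}\sqrt T)$ \citep{bakhtiari}, but $\sigma$ is not concave. \citet{lattimore} allows a changing convex link along a fixed direction, and points out that changing directions are difficult because ridge functions are not closed under mixing. \citet{foster} show in general that adversarial regret is governed by the convex hull of the model class.

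The closest result is that of \citet{han}. They select $K$ of $N$ items under a nonlinear link with adversarial item values, and show that for fixed $K$ the regret is of order $\sqrt{N^KT}$ unless the link is a polynomial of low degree. There the exponent comes from the combinatorial constraint. In our problem it depends on the accuracy and on the link.

Two generic methods apply to (\ref{eq:logreg}). Discretization, as in \citet{kleinberg}, needs about $\eps^{-d-2}$ rounds. Reduction to a linear bandit by finite-dimensional approximation \citep{chatterji,takemori} leads to $\sqrt T(\log T)^{O(d)}$ regret, and we follow it when $T$ is exponentially large in $d$. For shorter horizons its guarantee is vacuous, because regression on $N$ features can amplify the approximation error by $\sqrt N$ \citep{lsw}.

\subsection{Tools from Earlier Work}
Estimating derivatives with a random radius and a weight with vanishing moments is due to \citet{polyak}. Regularized optimal designs are used in kernel bandits by \citet{camilleri}, and tensor features are applied to sigmoids by \citet{sss}. The duality between polynomial approximation and moment matching is classical in functional estimation \citep{lepski}. So is analytic continuation by conformal mapping, whose exponential loss along a strip is quantified by \citet{trefethen}. The cost $d^m$ of finding a hidden direction under a monomial link is known from \citet{huang} and \citet{rajaraman}. Our lower bound in low dimension hides a narrow bump, as in \citet{scarlett}, and the $T^{2/3}$ rate reflects costly exploration, as in partial monitoring \citep{cls}.

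\section{Online Learning by Radial Extrapolation}
Throughout, $R\ge1$ is fixed and $T$ is known. The letters $c$ and $C$ denote positive constants that depend only on $R$ and may change between occurrences. We write
\[
\tau(z)=2\sigma(z)-1=\tanh(z/2),\qquad \tau_j(b)=\frac{\tau^{(j)}(b)}{j!},\qquad N_m=\binom{d+m}{d}.
\]
The mean feedback in round $t$ is $f_t(\x)=\tau(b_t+\x^\top\w_t)$, and the logistic regret is half the regret for the rewards $f_t$. An intercept is \emph{admissible} if the model allows it, and $\theta$ has the value belonging to that model. A set $\D$ is \emph{star-shaped} if $s\x\in\D$ for all $\x\in\D$ and $s\in[0,1]$. The Chebyshev polynomials of the first and second kind are $\mathsf T_j$ and $\mathsf U_j$. By their recurrence, the absolute values of the coefficients of each sum to at most $3^j$.

\subsection{The Algorithm}
The first lemma explains the constant $\theta$. Part (i) serves the learner and part (ii) serves the adversary.

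\begin{lemma}\label{lem:rate}
In either model, the following hold for every integer $m\ge1$.

(i) There are reals $\chi_0,\dots,\chi_m$ with $\sum_j|\chi_j|\le C^m$ such that, for all admissible $b$ and $|z|\le1$,
\[
\Big|\tau(b+Rz)-\sum_{j=0}^m\chi_j\tau_j(b)z^j\Big|\le Ce^{-\theta m}.
\]

(ii) If $m$ is odd, there is a signed measure $\nu$ of total variation at most $1$, on pairs $(b,s)$ with $b$ admissible and $|s|\le R$, such that $g_m(z)=\int\tau(b+sz)\,d\nu$ is odd and
\[
|g_m(1)|\ge ce^{-\theta m},\qquad |g_m(z)|\le(R|z|)^m .
\]
\end{lemma}

The polynomial in part (i) can be measured by a weighted average along a ray.

\begin{lemma}\label{lem:filter}
Let $1\le m\le n$ and $\chi_0,\dots,\chi_m\in\R$. Put
\[
W=(3n/m)^{2m}\max\Big\{1,\sum_j|\chi_j|\Big\},\qquad\omega=2^{1-n}W .
\]
There are nodes $s_0,\dots,s_n\in[0,1]$ and weights $a_0,\dots,a_n$ with $\|a\|_1\le W$ such that, for all $b\in\R$ and $|z|\le1$,
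\begin{equation}\label{eq:filter}
\sum_{l=0}^na_l\,\tau(b+s_lz)=\sum_{j=0}^m\chi_j\tau_j(b)z^j+\sum_{j>n}e_j(b)z^j,\qquad|e_j(b)|\le2^{n-j}\omega .
\end{equation}
\end{lemma}

To \emph{probe} a point $\bu$ of a star-shaped set, the learner draws $l$ with probability $|a_l|/\|a\|_1$, submits $\x_t=s_l\bu/R$, and records $Y=\|a\|_1\sgn(a_l)\,y_t$. A probe uses one round, and $|Y|\le W$. The mean of $Y$ is (\ref{eq:filter}) at $b=b_t$ and $z=\bu^\top\w_t/R$.

Probes at a few points must then be turned into estimates at all points. The remainder in (\ref{eq:filter}) has small \emph{coefficients}, which is stronger than having small values, and this lets us avoid the amplification by $\sqrt{N_m}$.

\begin{lemma}\label{lem:design}
Let $\A\subset\B$ be finite and $1\le m\le n$. There are a distribution $p$ on $\A$ and a function $H:\A^2\to\R$ such that, for every $\x\in\A$,
\[
|H(\x,\cdot)|\le2N_m,\qquad \E_{\bu\sim p}H(\x,\bu)^2\le2N_m,\qquad
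\big|\E_{\bu\sim p}[H(\x,\bu)h(\bu^\top\bv)]-h(\x^\top\bv)\big|\le\sqrt2\,\omega .
\]
The last inequality holds for all $\bv\in\B$, all $\omega\ge0$, and all $h(z)=P(z)+\sum_{j>n}e_jz^j$ with $\deg P\le m$ and $|e_j|\le2^{n-j}\omega$.
\end{lemma}

Algorithm~\ref{alg} feeds these estimates to exponential weights on a net of $\D$.

\begin{algorithm}[ht]
\caption{Exponential Weights with Radial Probes}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} finite net $\A\subset\D$, probing rate $\gamma$, step size $\eta$, nodes and weights from Lemma~\ref{lem:filter}, and $(p,H)$ from Lemma~\ref{lem:design}
\FOR{$t=1,\dots,T$}
\STATE Let $q_t(\x)\propto\exp\big(\eta\sum_{s<t}\fh_s(\x)\big)$ for $\x\in\A$
\STATE With probability $1-\gamma$, submit $\x_t\sim q_t$ and set $\fh_t=0$
\STATE Otherwise draw $\bu\sim p$, probe $\bu$ to get $Y$, and set $\fh_t(\x)=H(\x,\bu)Y/\gamma$
\ENDFOR
\end{algorithmic}
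\end{algorithm}

\subsection{Theoretical Guarantees}
For a sufficiently large constant $C$ and a sufficiently small $\eps_0>0$, both depending only on $R$, define
\[
k_\eps=\Big\lceil\frac{\log(1/\eps)}{\theta}\Big\rceil,\qquad\Gamma_k=C^{\min\{d,k\}}(d+k)^C .
\]
The next two theorems hold in both models, for all $d\ge1$ and $0<\eps\le\eps_0$.

\begin{theorem}\label{thm:upper}
Let $k=k_\eps$ and let $\D$ be star-shaped. If $T\ge\Gamma_kN_k/\eps^2$, then $\Rs(\D)\le\eps T$. When $k\ge d$, this holds for every compact $\D\subset\B$, and with $C^dk$ in place of $\Gamma_k$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $1\le k\le k_\eps$. If $T\le N_k/(\Gamma_k\eps^2)$, then $\Rs(\B)\ge\eps T$. When $k\ge d$, this holds with $C^d$ in place of $\Gamma_k$.
\end{theorem}

Theorem~\ref{thm:upper} also covers a convex set that misses the origin. Fix $\x_0\in\D$ and write $\x=\x_0+2\x'$. The points $\x'$ form a star-shaped subset of $\B$ and obey the intercept model with radius $2R$, so the theorem applies with $\theta=\log\coth(R/2)$.

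Solving for $\eps$ gives the regret rates.

\begin{corollary}\label{cor}
In both models, the following hold.

(i) If $d$ is large enough and $\log T\le(\log d)^2/\log\log d$, then
\[
c\,T^{1-\theta/\log d}\le\Rs(\B)\le C\,T^{1-\theta/\log d}.
\]

(ii) If $d\to\infty$, $\log T/\log d\to\infty$ and $\log T=o(d)$, then
\[
\Rs(\B)=T^{1-(\theta+o(1))/\log(d/\log T)}.
\]

(iii) If $\log T\ge C'd$ for a sufficiently large $C'=C'(R)$, then
\[
\sqrt T\Big(\frac{c\log T}{d}\Big)^{d/2}\le\Rs(\B)\le\sqrt{T\log T}\Big(\frac{C\log T}{d}\Big)^{d/2}.
\]
\end{corollary}

The connection with polynomial approximation extends to other observation models, including the probit model.

\begin{theorem}\label{thm:links}
In the homogeneous model, replace $\sigma$ in (\ref{eq:model}) and (\ref{eq:logreg}) by a known Lipschitz link $\mu:[-R,R]\to[0,1]$ with $\mu(z)+\mu(-z)=1$. Assume that $\mu$ is analytic near $0$ and that none of its odd Taylor coefficients at $0$ vanishes. Let $E_m$ be the error of its best uniform approximation on $[-R,R]$ by polynomials of degree at most $m$. Fix an odd $m$ and $\alpha\in(m+1,m+2)$, and let $T=\lceil d^\alpha\rceil$. As $d\to\infty$,
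\[
E_m-o(1)\le\mathcal R^\mu_T(\B)/T\le2E_m+o(1).
\]
\end{theorem}

For the linear regret only the first Taylor coefficient matters, and the dependence on $d$ is polynomial.

\begin{theorem}\label{thm:linear}
In the homogeneous model, the following hold for $T\ge2$.

(a) If $\D$ is convex and contains $0$, then $\Rl(\D)\le C(dT\log^2T)^{2/3}$.

(b) If $d\ge2$ and $T\ge Cd^2\log^{18}T$, then $\Rl(\D)\ge c(dT)^{2/3}$ for the cylinder
\[
\D=\big\{(h,\bu)/\sqrt2:\ |h|\le1,\ \bu\in\R^{d-1},\ \|\bu\|\le1\big\}.
\]

(c) On the ball, $\Rl(\B)\le Cd\sqrt T\log^{5/2}T$.

(d) On the nonconvex set $\{-1,1\}\subset\R$, we have $\Rl(\{-1,1\})\ge cT$.
\end{theorem}

\subsection{Implementation Issues}
The nodes and weights of a probe are given by explicit formulas. Algorithm~\ref{alg} keeps one weight per point of a net, so its running time is exponential in $d$; Theorem~\ref{thm:upper} is a statement about the number of rounds. The algorithm for Theorem~\ref{thm:linear}(a) needs an optimal design on $\D$, computed once, and then one projection per probe. The algorithm for Theorem~\ref{thm:linear}(c) takes $O(d+\log T)$ arithmetic operations per round. Neither of these two stores past observations.

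\section{Analysis}
The proofs of Corollary~\ref{cor}, Theorem~\ref{thm:links} and Lemma~\ref{lem:ew} are in the appendix. We use the theorem of \citet{kw}: a compact set spanning $\R^N$ carries a distribution whose second moment matrix $\Sigma$ satisfies $\x^\top\Sigma^{-1}\x\le N$ on the whole set. We call it the optimal design.

\subsection{Proof of Theorem~\ref{thm:upper}}
We start from the standard bound for exponential weights. Let
\[
\mathrm{Reg}_\A=\max_{\x\in\A}\sum_tf_t(\x)-\E\sum_tf_t(\x_t).
\]

\begin{lemma}\label{lem:ew}
Let $q_t\propto\exp(\eta\sum_{s<t}\fh_s)$ on $\A$, and let $\x_t$ be drawn from $q_t$ with probability $1-\gamma$. Suppose that, conditionally on the past, $\eta|\fh_t|\le1$, $|\E\fh_t-f_t|\le\beta$ on $\A$, and $\E\sum_\x q_t(\x)\fh_t(\x)^2\le V$. Then
\[
\mathrm{Reg}_\A\le\eta^{-1}\log|\A|+T(\eta V+2\beta+2\gamma).
\]
\end{lemma}

Let $\A\subset\D$ be an $(\eps/R)$-net with $\log|\A|\le d\log(3R/\eps)\le Cdk$. Since $\tau$ is $\frac12$-Lipschitz, the logistic regret is at most $\frac12(\mathrm{Reg}_\A+\eps T/2)$. It therefore suffices to prove $\mathrm{Reg}_\A\le\eps T$. Put $\gamma=\eps/8\ge e^{-\theta k}/8$, and let $\xi=Ce^{-\theta m}$ be the error bound in Lemma~\ref{lem:rate}(i).

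\paragraph{The case $k<d$.}
Run Algorithm~\ref{alg} with the numbers $\chi_j$ of Lemma~\ref{lem:rate}(i). The remainder in (\ref{eq:filter}) is at most $\omega$. Lemma~\ref{lem:design} therefore gives
\[
|\E\fh_t-f_t|\le\xi+(1+\sqrt2)\omega,\qquad|\fh_t|\le2N_mW/\gamma,\qquad\E\fh_t(\x)^2\le2N_mW^2/\gamma .
\]
With $\eta=\gamma^2/(2N_mW^2)$, Lemma~\ref{lem:ew} yields
\begin{equation}\label{eq:probe}
\mathrm{Reg}_\A\le\frac{2N_mW^2\log|\A|}{\gamma^2}+T(3\gamma+2\xi+5\omega).
\end{equation}
Choose $m\in[k,k+C]$ so that $\xi\le\gamma$, and let $n=Am$ for an integer $A$. Then $W\le(CA^2)^m$ and $\omega\le2(CA^22^{-A})^m$. A large constant $A$ makes $\omega\le\gamma/5$. Hence (\ref{eq:probe}) is at most $7\gamma T$ once $T\ge2N_mW^2\log|\A|/\gamma^3$. This follows from the assumption on $T$, because $N_m\le(d+1)^{m-k}N_k$ and $W^2/\gamma\le C^k$.

\paragraph{The case $k\ge d$.}
Here no probes are needed. Let the coordinates of $\phi$ be a basis of the polynomials of degree at most $m$, viewed as functions on $\A$. There are at most $N_m$ of them. Let $p$ be the optimal design for $\phi(\A)$. Draw $\x_t$ from $(1-\gamma)q_t+\gamma p$, let $\Sigma_t$ be the conditional second moment of $\phi(\x_t)$, and put
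\[
\fh_t(\x)=y_t\,\phi(\x)^\top\Sigma_t^{-1}\phi(\x_t).
\]
Then $|\fh_t|\le N_m/\gamma$ and $\E\fh_t(\x)^2=\phi(\x)^\top\Sigma_t^{-1}\phi(\x)\le N_m/\gamma$. The $q_t$-average of this second moment is at most $N_m/(1-\gamma)\le2N_m$.

The map $f_t\mapsto\E\fh_t$ is linear and fixes polynomials of degree at most $m$, and $f_t$ is within $\xi$ of such a polynomial. By the Cauchy--Schwarz inequality, the bias is at most $\beta=\xi(1+\sqrt{N_m/\gamma})$.

Take $m=Ak$. Since $d\le k$, we have $N_m\le A^dN_k\le(4A)^k$, and so
\[
\beta/\gamma\le Ce^{-\theta Ak}(4A)^{k/2}e^{3\theta k/2}\le1
\]
for a large constant $A$. With $\eta=\gamma/N_m$, Lemma~\ref{lem:ew} gives $\mathrm{Reg}_\A\le N_m\log|\A|/\gamma+6\gamma T$. This is at most $7\gamma T$ when $T\ge C^dkN_k/\eps^2$. \qed

\subsection{Proof of Lemma~\ref{lem:rate}}
\paragraph{The homogeneous model.}
The partial fraction expansion of the hyperbolic tangent reads
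\begin{equation}\label{eq:pf}
\tau(z)=\sum_{\ell=1,3,5,\dots}\frac{4z}{z^2+\ell^2\pi^2}.
\end{equation}
Expanding it at $0$ gives
\begin{equation}\label{eq:taylor}
|\tau_j(0)|=4\sum_{\ell}(\ell\pi)^{-j-1}\ge\pi^{-j}\qquad\text{for odd }j.
\end{equation}
Let $c_j(y)=\frac2\pi\int_0^\pi\tau(y\cos t)\cos(jt)\,dt$ be the Chebyshev coefficients of $z\mapsto\tau(yz)$. They are odd in $y$, bounded by $2$, and zero for even $j$. Taking real parts in $\zeta/(1+\zeta^2)=\zeta-\zeta^3+\cdots$ at $\zeta=e^{-\beta+\mathrm it}$ gives, for $\beta>0$,
\[
\frac{\cos t}{\cos^2t+\sinh^2\beta}=\frac2{\cosh\beta}\sum_{j\text{ odd}}(-1)^{(j-1)/2}e^{-j\beta}\cos(jt).
\]
Apply this to each term of (\ref{eq:pf}), with $\sinh\beta=\ell\pi/y$. For odd $j$ and $y>0$ we obtain
\[
|c_j(y)|=\sum_{\ell=1,3,5,\dots}\frac{8}{\sqrt{y^2+\ell^2\pi^2}}\,e^{-j\arsinh(\ell\pi/y)} .
\]
The first term is a lower bound. For an upper bound, compare termwise with $c_1(y)$, which is at most $y/2$ because $|\tau(z)|\le|z|/2$. Thus
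\begin{equation}\label{eq:cheb}
\frac{8\,e^{-j\arsinh(\pi/y)}}{\sqrt{y^2+\pi^2}}\le|c_j(y)|\le\frac y2\,e^{-(j-1)\arsinh(\pi/y)}\le y^j ,
\end{equation}
where the last step uses $e^{-\arsinh a}\le1/(2a)$.

For (i), let $P=\sum_{j\le m}c_j(R)\mathsf T_j=\sum_jP_jz^j$. By (\ref{eq:cheb}), $P$ is within $Ce^{-\theta m}$ of $\tau(Rz)$ on $[-1,1]$. It is odd, and $\sum_j|P_j|\le3^{m+1}$. Take $\chi_j=P_j/\tau_j(0)$ for odd $j$ and $\chi_j=0$ otherwise, and use (\ref{eq:taylor}). For (ii), take $g_m(z)=c_m(Rz)/2$ and use (\ref{eq:cheb}).

\paragraph{The intercept model.}
The map $\zeta\mapsto4\artanh\zeta$ sends the unit disc onto the strip $|\mathrm{Im}\,s|<\pi$, where $\tau$ is holomorphic. It sends $\zeta_1=\tanh(R/4)=e^{-\theta}$ to $R$. For real $b$ and $z\in[-1,1]$, expand
\[
G(\zeta)=\tau(b+4z\artanh\zeta)=\sum_{l\ge0}G_l\zeta^l .
\]
We claim that $|G_l|\le2$ for $l\ge1$. By symmetry and continuity we may assume $0<z<1$. Then $G$ is bounded on the disc and has real coefficients, so
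\[
G_l=\frac2\pi\int_0^\pi\mathrm{Im}\,G(e^{\mathrm it})\sin(lt)\,dt .
\]
On this arc $4\artanh e^{\mathrm it}=u+\mathrm i\pi$, where $u=2\log\cot(t/2)$ and $|du/dt|\ge2$. For $0<y<\pi$, the function $\mathrm{Im}\,\tau(x+\mathrm iy)=\sin y/(\cosh x+\cos y)$ is positive, and its integral over $x\in\R$ is $2y$. Therefore
\[
|G_l|\le\frac1\pi\int_\R\mathrm{Im}\,\tau(b+zu+\mathrm i\pi z)\,du=\frac1\pi\cdot\frac{2\pi z}{z}=2 .
\]
It follows that $\sum_{l\le m}G_l\zeta_1^l$ is within $2\zeta_1^{m+1}/(1-\zeta_1)$ of $G(\zeta_1)=\tau(b+Rz)$. By composition of power series, this partial sum equals $\sum_{j\le m}\chi_j\tau_j(b)z^j$, where $\chi_j$ is the series of $(4\artanh\zeta)^j$, truncated after degree $m$ and evaluated at $\zeta_1$. That series has nonnegative coefficients, so $0\le\chi_j\le R^j$. This proves (i).

For (ii), define $b(t)$ by $\tau(b(t))=-\cos t$ for $0<t<\pi$, and put $\zeta=\tanh(Rz/4)$, so that $\tau(Rz)=2\zeta/(1+\zeta^2)$. The addition formula for $\tanh$ gives
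\[
\tau(b(t)+Rz)=-\cos t+\frac{2\zeta\sin^2t}{1-2\zeta\cos t+\zeta^2}
=-\cos t+\sum_{l\ge1}\zeta^l\big(\cos((l-1)t)-\cos((l+1)t)\big).
\]
Hence
\[
g_m(z):=\frac1\pi\int_0^\pi\tau(b(t)+Rz)\cos((m+1)t)\,dt=-\tfrac12\zeta^m(1-\zeta^2),
\]
which has all the required properties. \qed

\subsection{Proof of Lemma~\ref{lem:filter}}
Let $s_l=(1-\cos(l\pi/n))/2$, and let $L_l(s)=\sum_jL_{lj}s^j$ be the Lagrange basis for these nodes. Define $a_l=\sum_{j\le m}\chi_jL_{lj}$. Since $s^i=\sum_ls_l^iL_l(s)$ for $i\le n$, we get
\begin{equation}\label{eq:moments}
\sum_la_ls_l^j=\chi_j\quad(0\le j\le m),\qquad\sum_la_ls_l^j=0\quad(m<j\le n).
\end{equation}
The nodes are nonnegative and increasing, so $(-1)^{l+j}L_{lj}\ge0$. Also $\mathsf T_n(1-2s)=\sum_l(-1)^lL_l(s)$. Comparing coefficients gives, for $j\le m$,
\[
\sum_l|L_{lj}|=\frac{2^j}{j!}\mathsf T_n^{(j)}(1)=\frac{2^j}{j!}\prod_{i=0}^{j-1}\frac{n^2-i^2}{2i+1}\le\frac{(2n)^{2j}}{(2j)!}\le\frac{(2n)^{2m}}{(2m)!}\le\Big(\frac{3n}m\Big)^{2m}.
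\]
Thus $\|a\|_1\le W$. On the strip $|\mathrm{Im}\,s|\le2$ we have $|\tau(s)|\le\tan1<2$, so Cauchy's estimate gives $|\tau_j(b)|\le2^{1-j}$. Expanding each $\tau(b+s_lz)$ and applying (\ref{eq:moments}) proves (\ref{eq:filter}). \qed

\subsection{Proof of Lemma~\ref{lem:design}}
Write $N=N_m$. Let $\phi:\A\to\R^{N'}$, with $N'\le N$, list a basis of the polynomials of degree at most $m$ on $\A$. Define
\[
\psi(\bu)=\big(2^{(n-j)/2}\bu^{\otimes j}\big)_{j>n},\qquad\vartheta_2=\big(2^{(j-n)/2}e_j\bv^{\otimes j}\big)_{j>n}.
\]
Then $\|\psi(\bu)\|\le1$ and $\|\vartheta_2\|\le\omega$. After projecting onto the span of $\psi(\A)$, we may treat these as finite-dimensional vectors. With $\Phi=(\phi,\psi)$, we have $h(\bu^\top\bv)=\Phi(\bu)^\top\vartheta$ on $\A$ for some $\vartheta=(\vartheta_1,\vartheta_2)$.

We regularize only the second block. Let $J=\mathrm{diag}(0,I/N)$, and let $p$ maximize the determinant of $S=\E_p\Phi\Phi^\top+J$. The maximum is positive, since $S\succ0$ when $p$ has full support. First-order optimality gives, for all $\x\in\A$,
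\[
\Phi(\x)^\top S^{-1}\Phi(\x)\le\E_p\Phi^\top S^{-1}\Phi=\tr(I-S^{-1}J).
\]
The lower right block of $S^{-1}$ is $(K+I/N)^{-1}$, where $K$ is the Schur complement of $\E_p\phi\phi^\top$ in $\E_p\Phi\Phi^\top$. We have $0\preceq K\preceq\E_p\psi\psi^\top$, so $\tr K\le1$. Consequently
\[
\tr(I-S^{-1}J)=N'+\tr\big(K(K+I/N)^{-1}\big)\le2N .
\]
Set $H(\x,\bu)=\Phi(\x)^\top S^{-1}\Phi(\bu)$. The first claim follows from the Cauchy--Schwarz inequality, and the second from $\E_p\Phi\Phi^\top\preceq S$. Since $0\preceq J\preceq S$, we have $JS^{-1}J\preceq J$. The error in the third claim is therefore
\[
|\Phi(\x)^\top S^{-1}J\vartheta|\le\sqrt{2N}\sqrt{\vartheta^\top J\vartheta}=\sqrt2\,\|\vartheta_2\|\le\sqrt2\,\omega,
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\F$ be the class of functions $f(\x)=\int\tau(b+\x^\top\w)\,d\nu(b,\w)$, where $\nu$ is a signed measure of total variation at most $1$ on admissible intercepts and vectors of norm at most $R$. Every $f\in\F$ is the mean feedback of an i.i.d.\ parameter sequence. Indeed, $\tau$ is odd, so we may move the negative part of $\nu$ to $(-b,-\w)$ and put any unused mass at $(0,0)$.

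We need two lemmas. The first says that a function which is large somewhere, but typically small at each given point, causes regret. The second says that the adversary can imitate odd polynomials.

\begin{lemma}\label{lem:needle}
Let $0<\Delta<1$. Let $f$ be a random odd element of $\F$ with $\max_\B|f|\ge\Delta$ almost surely and $\E f(\x)^2\le\delta^2$ for every $\x\in\B$. Then
\[
\Rs(\B)\ge\frac{T\Delta}2\Big(1-\delta\sqrt{T/(1-\Delta^2)}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:poly}
Let $Q$ be a signed mixture, of total weight at most $K$, of products $\prod_{i=1}^j\bu_i^\top\x$ with $j\le m$ odd and $\bu_i\in\B$. Let $n\ge m$ and $K'=K(9n/m)^{2m}$. There is an odd $g\in K'\F$ with $|g-Q|\le2^{1-n}K'$ on $\B$ and $\nabla g(0)=\nabla Q(0)$.
\end{lemma}

We apply Lemma~\ref{lem:needle} with $\Delta=4\eps\le1/2$. It gives $\Rs(\B)\ge\eps T$ whenever $T\delta^2\le1/8$, so it remains to construct $f$ with small $\delta$.

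\paragraph{The case $k<d$.}
By Lemma~\ref{lem:rate}(ii), there is a constant $C_0$ such that $|g_m(1)|\ge4\eps$ for all odd $m\le k_\eps-C_0$. Let $m$ be the largest odd integer not exceeding $\min\{k,k_\eps-C_0\}$. It is positive for small $\eps_0$, and $m\ge k-C_0-2$. With $\bv$ uniform on the unit sphere, put
\[
f(\x)=4\eps\,g_m(\bv^\top\x)/|g_m(1)| .
\]
Then $f\in\F$ and $|f(\bv)|=4\eps$. Moreover,
\begin{equation}\label{eq:sphere}
\E v_1^{2m}=\prod_{j=0}^{m-1}\frac{2j+1}{d+2j}\le\prod_{j=0}^{m-1}\frac{4(j+1)}{d+j+1}=\frac{4^m}{N_m}.
\end{equation}
Hence $\E f(\x)^2\le C^m\eps^2/N_m\le C^k(d+1)^C\eps^2/N_k$, as required.

\paragraph{The case $k\ge d$.}
Let $r=\lfloor\theta k/(84d)\rfloor$. If $r=0$, then $N_k\le2^{d+k}\le C^d$, and $f(\x)=4\eps\,\tau(x_1)/\tau(1)$ with $\delta=4\eps$ suffices. Assume $r\ge1$, and put
\[
m=2dr,\qquad\varphi(z)=z\,\big(\mathsf U_{r-1}(z)/r\big)^{2d}.
\]
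This odd polynomial has degree at most $m$, is nonnegative on $[0,1]$, and has $\varphi(1)=1$. On $[-1,1]$ it satisfies $|\varphi(z)|\le\min\{1,(r\sqrt{1-z^2})^{-2d}\}$.

Draw $(\bv,v_0)$ uniformly from the unit sphere of $\R^{d+1}$, conditioned on $v_0^2\le1/2$. This event has probability at least $1/2$, since it contains $\{v_0^2\le v_1^2\}$. Define
\[
Q(\x)=\varphi\big(\bv^\top\x+v_0\sqrt{1-\|\x\|^2}\big)+\varphi\big(\bv^\top\x-v_0\sqrt{1-\|\x\|^2}\big).
\]
Then $Q(\bv)=\varphi(1)+\varphi(1-2v_0^2)\ge1$.

Without the conditioning, each argument of $\varphi$ is distributed as one coordinate $z$ of a uniform point on that sphere. The density of $s=\sqrt{1-z^2}$ is proportional to $s^{d-1}/\sqrt{1-s^2}$. So $s$ stochastically dominates the law with distribution function $s^d$, and
\[
\E\varphi(z)^2\le\int_0^1\min\{1,(rs)^{-2d}\}\,\mathrm d(s^d)\le2r^{-d}.
\]
With the conditioning, we obtain $\E Q(\x)^2\le16r^{-d}$ for every $\x\in\B$.

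Next we bound the weight of $Q$. An odd monomial $z^j$ of $\varphi$ contributes
\[
2\sum_l\binom j{2l}(\bv^\top\x)^{j-2l}\,v_0^{2l}\,(1-\|\x\|^2)^l .
\]
Since $2v_0^2\le1$, this is a combination, of weight at most $2^j$, of terms $(\bv^\top\x)^a\|\x\|^{2l}$ of odd degree at most $j$. For $\bu$ uniform on the unit sphere of $\R^d$, we have $\|\x\|^{2l}=\E(\bu^\top\x)^{2l}/\E u_1^{2l}$. The product formula in (\ref{eq:sphere}) gives
\[
\frac1{\E u_1^{2l}}\le\prod_{i=0}^{l-1}\frac{d+i}{i+1}\le2^{d+l}.
\]
Therefore Lemma~\ref{lem:poly} applies with $K=3^m2^m2^{d+m}\le24^m$. Taking $n=30m$ gives $K'\le2^{21m}$ and an odd $g\in K'\F$ with
\[
|g-Q|\le2^{-m}\le\min\{1/2,r^{-d}\}.
\]

Put $f=8\eps g$. For small $\eps_0$ we have $8\eps K'\le8\eps\,e^{\theta k/2}\le1$, so $f\in\F$. Also $f(\bv)\ge4\eps$ and $\E f(\x)^2\le C\eps^2r^{-d}$. Finally, $r\ge\theta k/(168d)$ implies $N_k\le(2ek/d)^d\le C^dr^d$. We may thus take $\delta^2=C^d\eps^2/N_k$. \qed

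\subsection{Proof of Lemma~\ref{lem:needle}}
Scale $f$ down so that $\max_\B|f|=\Delta$, and multiply it by an independent random sign. Since $f$ is odd, $\max_\B f=\Delta$. Given $f$, draw i.i.d.\ parameters with mean feedback $f$. The expected logistic regret is at least $\frac12\sum_t(\Delta-\E f(\x_t))$, and some fixed sequence causes at least this much regret.

Let $P$ be the joint law of $f$ and the observed history. Let $P_0$ be the corresponding law when every $y_t$ is a fair coin. Under $P_0$ the actions are independent of $f$, so $\E_0f(\x_t)=0$ and
\[
\mathrm{KL}(P_0\|P)=\sum_t\E_0\Big[-\tfrac12\log\big(1-f(\x_t)^2\big)\Big]\le\frac{T\delta^2}{2(1-\Delta^2)} .
\]
Pinsker's inequality gives $\E f(\x_t)\le2\Delta\sqrt{\mathrm{KL}(P_0\|P)/2}\le\Delta\delta\sqrt{T/(1-\Delta^2)}$. \qed

\subsection{Proof of Lemma~\ref{lem:poly}}
For independent random signs $\varsigma_i$, the polarization identity states that
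\[
\prod_{i=1}^j\bu_i^\top\x=\frac{j^j}{j!}\,\E\Big[\varsigma_1\cdots\varsigma_j\Big(\x^\top\frac1j\sum_i\varsigma_i\bu_i\Big)^j\Big].
\]
So $Q$ is a signed mixture, of weight at most $e^mK$, of odd powers $(\x^\top\bu)^j$ with $\bu\in\B$. For each odd $j\le m$, apply Lemma~\ref{lem:filter} with $b=0$, $\chi_j=1/\tau_j(0)$ and all other $\chi_i=0$. By (\ref{eq:taylor}), $W\le\pi^m(3n/m)^{2m}$. Replace $(\x^\top\bu)^j$ by $\sum_la_l\tau(s_l\x^\top\bu)$. This changes its values by at most $2^{1-n}W$ and leaves its gradient at $0$ unchanged. The claim follows from $e\pi<9$. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}
The regret never exceeds $2RT$, so in (a) and (c) we may assume $d\le T$. Use Lemma~\ref{lem:filter} with $m=1$, $(\chi_0,\chi_1)=(0,2R)$ and $n=\lceil C\log T\rceil$. A probe at $\bu$ then satisfies
\[
|Y|\le W\le C\log^2T,\qquad|\E[Y\mid\bu]-\bu^\top\w_t|\le T^{-2}.
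\]

\paragraph{Part (a).}
Work in the span of $\D$. Let $p$ be the optimal design on $\D$ and $\Sigma$ its second moment, and write $\|\x\|_M^2=\x^\top M\x$. Start from $\bar\x_1=0$. With probability $1-\gamma$, submit $\bar\x_t$ and set $\g_t=0$. Otherwise probe $\bu\sim p$ and set $\g_t=Y\Sigma^{-1}\bu/\gamma$. Update
\[
\bar\x_{t+1}=\argmin_{\x\in\D}\ \tfrac12\|\x-\bar\x_t\|_{\Sigma^{-1}}^2-\eta\,\x^\top\g_t .
\]
Projections are nonexpansive, so for every $\x\in\D$,
\[
\|\bar\x_{t+1}-\x\|_{\Sigma^{-1}}^2\le\|\bar\x_t-\x\|_{\Sigma^{-1}}^2-2\eta(\x-\bar\x_t)^\top\g_t+\eta^2\|\g_t\|_\Sigma^2 .
\]
On $\D$ we have $\|\x\|_{\Sigma^{-1}}^2\le d$ and $|\x^\top(\E\g_t-\w_t)|\le\sqrt d/T^2$. Also, $\g_t$ is independent of the past and $\E\|\g_t\|_\Sigma^2\le dW^2/\gamma$. Sum over $t$, take $\eta=\sqrt{\gamma/T}/W$, and charge $2R$ for each probe. The regret is at most
\[
dW\sqrt{T/\gamma}+2R\gamma T+2 .
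\]
Choose $\gamma=(dW)^{2/3}T^{-1/3}$. If this exceeds $1$, the bound $2RT$ already proves the claim.

\paragraph{Part (b).}
Let $d'=d-1$ and let $\bv$ be uniform on $\{\pm1/\sqrt{d'}\}^{d'}$. In the coordinates $\x=(h,\bu)/\sqrt2$, consider
\[
Q_\bv(\x)=(1-h^2)\,\bv^\top\bu .
\]
This polynomial will shift the mean parameter while being invisible on the face $h=1$. It satisfies the hypothesis of Lemma~\ref{lem:poly} with $m=3$ and $K=5$. With $n=\lceil C\log T\rceil$ we obtain $g_\bv\in K'\F$, where $K'\le C\log^6T$ and $|g_\bv-Q_\bv|\le1/T$.

Put $\Delta=(d'^2/T)^{1/3}$, so that $\Delta K'\le1/4$ by the assumption on $T$. Then
\[
f_\bv(\x)=\tfrac14\tau(x_1)+\Delta g_\bv(\x)
\]
lies in $\F$ and satisfies $|f_\bv|\le1/2$. Draw i.i.d.\ parameters with mean feedback $f_\bv$. Since $\tau'(0)=1/2$, their mean is $2\nabla f_\bv(0)$. The expected linear reward of $\x$ is therefore $h/(4\sqrt2)+2\Delta\bv^\top\bu$. Using $2(1-\bv^\top\bu)\ge\|\bu-\bv\|^2$, its gap to the action $(1,\bv)/\sqrt2$ is at least
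\begin{equation}\label{eq:gap}
\frac{1-h}6+\frac\Delta{d'}\,\#\{i:u_iv_i\le0\}.
\end{equation}
Let $\varrho$ be the expected sum of the gaps, a lower bound on the learner's worst-case regret. By (\ref{eq:gap}), $\E\sum_t(1-h_t)\le6\varrho$.

Let $\bv^i$ be $\bv$ with its $i$th sign flipped, and let $P_\bv$ be the law of the history given $\bv$. Since $(1-h^2)^2\le2(1-h)$,
\[
(f_\bv-f_{\bv^i})^2\le8\Delta^2\big(2(1-h)u_i^2/d'+T^{-2}\big).
\]
The divergence between two random signs with means $a,a'\in[-\frac12,\frac12]$ is at most $\frac43(a-a')^2$. By the chain rule, the average of $\mathrm{KL}(P_\bv\|P_{\bv^i})$ over $\bv$ and $i$ is at most
\[
128\Delta^2\varrho/d'^2+11\Delta^2/T\le128\Delta^2\varrho/d'^2+1/4 .
\]
If this average exceeds $1/2$, then $\varrho\ge d'^2/(512\Delta^2)$. Otherwise, by the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$. In every round, the event $u_{t,i}v_i\le0$ then has average probability at least $1/4$, and (\ref{eq:gap}) gives $\varrho\ge\Delta T/4$. In both cases $\varrho\ge(d'T)^{2/3}/512$.

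\paragraph{Part (c).}
We combine probes with the sampling scheme and potential of \citet{bck}. Let
\[
\eta=\frac{\sqrt{\log T/T}}{2dW},\qquad\G_t=\eta\sum_{s<t}\g_s,\qquad\gamma_t=\frac1{1+\|\G_t\|}.
\]
With probability $\gamma_t$, probe a uniformly random signed coordinate vector $\bu$ and set $\g_t=dY\bu/\gamma_t$. Otherwise submit $\G_t/\|\G_t\|$ and set $\g_t=0$. The conditional mean $\widetilde\w_t$ of $\g_t$ is deterministic, and $\|\widetilde\w_t-\w_t\|\le1/T$.

The conditional mean of $\x_t$ is $\nabla\Psi(\G_t)$, where $\Psi(\G)=\|\G\|-\log(1+\|\G\|)$. This potential satisfies $0\preceq\nabla^2\Psi(\G)\preceq I/(1+\|\G\|)$. Since $\eta\|\g_t\|\le(1+\|\G_t\|)/2$, its Hessian is at most $2\gamma_tI$ between $\G_t$ and $\G_{t+1}$. Hence
\[
\Psi(\G_{t+1})\le\Psi(\G_t)+\eta\nabla\Psi(\G_t)^\top\g_t+\eta^2\gamma_t\|\g_t\|^2 .
\]
The last term has mean at most $\eta^2d^2W^2$. Summing and applying Jensen's inequality,
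\[
\Psi\Big(\eta\sum_t\widetilde\w_t\Big)\le\eta\,\E\sum_t\x_t^\top\widetilde\w_t+\eta^2d^2W^2T .
\]
The regret is therefore at most $\eta^{-1}\log(1+\eta(R+1)T)+\eta d^2W^2T+2\le CdW\sqrt{T\log T}$.

\paragraph{Part (d).}
The function $f(x)=\frac12\big(\tau(\frac12)\tau(x)-\tau(1)\tau(\frac x2)\big)$ lies in $\F$ and vanishes at $\pm1$. Strict concavity of $\tau$ on $[0,1]$ gives $f'(0)>0$. The adversaries corresponding to $f$ and $-f$ both produce fair coins, while their mean parameters are $\pm2f'(0)$. One of them causes regret at least $2f'(0)T$. \qed

\section{Conclusions}
Once the parameter of a logit model may change, the logistic regret is governed by how well a few Taylor coefficients determine a mixture of sigmoids. This leads to a quasi-polynomial number of rounds, with an exact exponent. The linear regret depends on the first coefficient alone, and its worst-case rate over convex sets containing the origin is $(dT)^{2/3}$ up to logarithms.

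Several gaps remain. When $\log(1/\eps)$ is proportional to $d$, we determine the number of rounds only as $\eps^{-2}e^{\Theta(d)}$, by taking $k$ to be a small multiple of $d$ in Theorem~\ref{thm:lower}. For fixed $d$, the bounds of Corollary~\ref{cor}(iii) differ by $\sqrt{\log T}$. We do not know whether the quasi-polynomial upper bound extends to all nonconvex decision sets, or whether it can be achieved in quasi-polynomial time.

\appendix
\section{Proof of Corollary~\ref{cor}}
Let $\eps=e^{-\theta k}$ with $1\le k\le d$. Since $(d/k)^k\le N_k\le(2ed/k)^k$, the thresholds on $T$ in Theorems~\ref{thm:upper} and~\ref{thm:lower} both have logarithm
\begin{equation}\label{eq:thr}
k\log(d/k)+O(k+\log d).
\end{equation}

For (i), put $\alpha=\log T/\log d\le\log d/\log\log d$. When $k\le2\log d/\log\log d$, the quantity (\ref{eq:thr}) equals $(k+O(1))\log d$. The lower bound therefore applies with $k=\lceil\alpha+C\rceil$, and the upper bound with $k=\lfloor\alpha-C\rfloor$. If the latter choice gives $\eps>\eps_0$, then $\alpha$ is bounded and we use $\Rs(\B)\le T$. Finally, $Te^{-\theta\alpha}=T^{1-\theta/\log d}$.

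For (ii), fix $0<\rho<1$ and let $k$ be the nearest integer to $(1\pm\rho)\log T/\log(d/\log T)$. Then $k\to\infty$, and (\ref{eq:thr}) equals $(1\pm\rho+o(1))\log T$. Apply the two theorems and let $\rho\to0$.

For (iii), let $\eps$ be either claimed bound divided by $T$. If $C'$ is large enough, then $T^{-1/2}\le\eps\le T^{-1/4}\le\eps_0$, and $k=k_\eps\ge d$ is of order $\log T$. Apply the case $k\ge d$ of the theorems, together with $(k/d)^d\le N_k\le(2ek/d)^d$. \qed

\section{Proof of Theorem~\ref{thm:links}}
Here $\tau=2\mu-1$, and constants may depend on $\mu$ and $m$. Lemma~\ref{lem:needle} still applies, since it uses only that $\tau$ is odd and bounded by $1$.

By the Hahn--Banach and Riesz representation theorems, there is a signed measure $\nu$ on $[-1,1]$, of total variation at most $1$, that annihilates polynomials of degree at most $m$ and has $\int\tau(Rs)\,d\nu=2E_m$. The odd function $g(z)=\int\tau(Rsz)\,d\nu(s)$ is bounded and is analytic near $0$, where it vanishes to order at least $m+2$. So $|g(z)|\le C|z|^{m+2}$ on $[-1,1]$. For a uniform unit vector $\bv$, the function $f(\x)=g(\bv^\top\x)$ has $f(\bv)=2E_m$, and (\ref{eq:sphere}) gives $\E f(\x)^2\le Cd^{-m-2}=o(1/T)$. Lemma~\ref{lem:needle}, with $\Delta$ increasing to $2E_m$, proves the lower bound.

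For the upper bound, let $P=\sum_jP_jz^j$ be an odd best approximation of degree at most $m$ to $\tau(Rz)$. Its error is $\xi=2E_m$. For small $\rho>0$, put $\chi_j=P_j/(\rho^j\tau_j(0))$ for odd $j$ and $\chi_j=0$ otherwise. Take the nodes and weights of Lemma~\ref{lem:filter} with $n=m$, so that $W=O(\rho^{-m})$. By (\ref{eq:moments}),
\[
\sum_la_l\tau(\rho s_lz)=P(z)+\sum_{j>m}e_jz^j,\qquad|e_j|\le W(C\rho)^j\le2^{m-j}\omega,
\]
with $\omega=O(\rho)$. Run Algorithm~\ref{alg} with nodes $\rho s_l$, probing rate $\gamma=\rho$ and a $\rho$-net. For fixed $\rho$, the first term of (\ref{eq:probe}) is $O(d^{m+1})=o(T)$. The regret for $\mu$ is therefore at most $T(2E_m+O(\rho)+o(1))$. Let $\rho\to0$. \qed

\section{Proof of Lemma~\ref{lem:ew}}
Let $Z_t=\sum_{\x\in\A}\exp(\eta\sum_{s<t}\fh_s(\x))$. The inequality $e^a\le1+a+a^2$ for $a\le1$ gives
\[
\log(Z_{t+1}/Z_t)\le\eta\langle q_t,\fh_t\rangle+\eta^2\langle q_t,\fh_t^2\rangle .
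\]
Summing over $t$, we obtain for every $\x\in\A$
\[
\sum_t\big(\fh_t(\x)-\langle q_t,\fh_t\rangle\big)\le\eta^{-1}\log|\A|+\eta\sum_t\langle q_t,\fh_t^2\rangle .
\]
Take expectations. Replacing $\fh_t$ by $f_t$ costs at most $2\beta$ per round. Since $|f_t|\le1$, replacing $q_t$ by the law of $\x_t$ costs at most $2\gamma$ per round. \qed

\end{document}
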